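# Asymptotically Optimal Stratification of Large Matrices for Distributed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

The DSGD algorithm of Gemulla, Haas, Nijkamp, and Sismanis factors an $m\times n$ matrix on $d$ workers. Each epoch uses $d$ synchronized subepochs and transmits about $d\min(m,n)$ factor vectors. We determine, with the leading constant as $d\to\infty$, how far these costs can be lowered by schedules that keep one copy of each vector, process each entry once, and have speedup $(1-o(1))d$. Let $f(u)$ solve $f=e^{-uf}$, let $k\ge d^{1-o(1)}$, and assume that no row or column holds more than a $d^{-5}$ fraction of the entries. With at most $k$ entries per row, the worst-case number of subepochs is $(1+o(1))\,d\,f(d\ln d/k)$. With a fixed aspect ratio, $k$ entries in every row, and $k'$ in every column, the worst-case number of transmitted vectors is $(1+o(1))\frac{dmn}{m+n}f\big(\frac{d\ln d}{k+k'}\big)$, even under asynchronous execution. For a large, fully observed square matrix, the optimal communication is half that of DSGD.

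## 1. Introduction

In matrix factorization, a step of stochastic gradient descent (SGD) touches the factor vectors of just one row and one column. Gemulla et al. [9] use this fact to divide the training set into *strata*, each consisting of $d$ blocks with disjoint rows and columns. Their DSGD algorithm processes one stratum per *subepoch*, with one worker per block, and its output is that of a sequential run of SGD. The price is a synchronization barrier and an exchange of vectors after every subepoch.

DSGD obtains its strata from a random $d\times d$ grid, and its authors note that many other stratifications are possible [9, Sec. 5.3]. We ask how much synchronization and communication the best one saves. The answer for both costs is given by the same function $f$.

The main idea is that a sparse row can choose *when* to meet its columns. We divide the columns into cells and, in every subepoch, scatter each cell at random over a few workers. A row visits a cell at a time when all of its columns in that cell happen to be together. A matching makes these choices compatible, and a second system of cells keeps nearly all workers busy when the number of workers per cell is not an integer.

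We prove the following for $k\ge d^{1-o(1)}$ and matrices without very heavy rows or columns.

1. With at most $k$ entries per row, $(1+o(1))\,d\,f(d\ln d/k)$ subepochs suffice for speedup $(1-o(1))d$. Almost all large, tall matrices with $k$ entries per row need this many. Thus the $d$ subepochs of DSGD are asymptotically optimal in the worst case exactly when $k/(d\ln d)\to\infty$.
2. For regular matrices of fixed aspect ratio, we find the optimal worst-case communication. The lower bound allows any number of subepochs and any division of memory among the workers.
3. For such regular matrices with $k=o(d\ln d)$, one schedule attains both optimal costs.

Sec. 2 gives an example and reviews related results, and Sec. 3 states the model and the theorems. We prove the lower bounds in Sec. 4. Sec. 5 contains the main construction, which Sec. 6 turns into schedules. Sec. 7 lists what remains open.

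## 2. Example and Prior Work

Consider a fully observed $n\times n$ matrix. A DSGD worker stores $n/d$ rows and $n/d$ columns. A column that moves meets $n/d$ new rows, so an epoch takes about $dn$ moves. Suppose instead that half of the workers store only rows, the other half store only columns, and a few vectors at a time go on tour. Each move now meets $2n/d$ partners, which suggests that $dn/2$ moves suffice. We show that this is both achievable and optimal. Sparse matrices allow a further saving, measured by $f$:

| Entries per row | $10\,d\ln d$ | $d\ln d$ | $0.1\,d\ln d$ | $d$ |
|---|---|---|---|---|
| Worst-case subepochs, divided by $d$ | $\approx0.913$ | $\approx0.567$ | $\approx0.175$ | $\sim\ln\ln d/\ln d$ |

Jellyfish [15] uses a blocking similar to that of DSGD. DSGD++ [16] overlaps communication with computation, and NOMAD [17] passes single column vectors asynchronously. Our model includes all of these ways of ordering the updates.

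The closest combinatorial work is that of Beke, Li, and Sahasrabudhe [3], who determine the multicolour size Ramsey number of a path up to a constant factor. They partition one side of a bipartite graph at random, let each vertex on the other side join its most popular part, remove the captured edges, and repeat. Their gain per round is governed by the same equation that defines $f$. Earlier, Greiner and Jacob [10] used denser-than-average submatrices to determine the I/O complexity of sparse-times-dense matrix multiplication up to a constant factor. The use of such fluctuations, and the scale $k\approx d\ln d$ at which it matters, are therefore known. What we add is the leading constant, under asymptotically perfect load balance and throughout the transition. For this we choose all positions of a row jointly, rather than one round at a time.

Our lower bounds count matrices, as do Bender et al. [5], and cut time into windows, following Hong and Kung [12]. Communication bounds for sparse matrix products appear in [1, 6]. Those models allow operands to be copied, whereas here every update overwrites both of its operands. The sharp constant in our communication bound comes from a potential argument (Lemma 3).

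## 3. Schedules

### 3.1. Preliminaries

A *training set* is a set $Z\subseteq[m]\times[n]$ of $N$ points. We call rows and columns *lines*, and identify each line with its factor vector.

**Definition 1.** A *schedule* with $q$ subepochs consists of $q$ placements of the lines on the $d$ workers, and a partition of $Z$ into possibly empty blocks $Z_s^b$, for $s\in[q]$ and $b\in[d]$. Placement $s$ must put both lines of every point of $Z_s^b$ on worker $b$. The *time* of the schedule is $T=\sum_s\max_b|Z_s^b|$. Its *traffic* $M$ is the number of times that a line changes worker between consecutive placements.

Apart from empty blocks, the sets $\bigcup_bZ_s^b$ are the $d$-monomial strata of [9]. An asynchronous execution with unit-time updates is a schedule whose blocks have at most one point. Always $T\ge N/d$, and we call a schedule *efficient* if $T\le(1+o(1))N/d$.

Asymptotic notation refers to $d\to\infty$, with $k$ depending on $d$. A training set is *light* if no line has more than $N/d^5$ points. It is *$(k,k')$-regular* if every row has $k$ points and every column has $k'$. A property holds for *almost every* set in a class if, for each sufficiently large $d$, the fraction of exceptions tends to $0$ as $n\to\infty$.

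Write $\Lambda=\ln d$ and $\delta=1/\Lambda$. The solution $f(u)$ of $f=e^{-uf}$ is decreasing and satisfies $1/(1+u)\le f(u)\le1$. The function
$$\omega(u)=uf(u)=\ln(1/f(u))$$
is Lambert's function. It is increasing, and $\omega(u)\sim\ln u$ as $u\to\infty$. By the two monotonicity properties, changing $u$ by a factor $1+o(1)$ changes $f(u)$ by a factor $1+o(1)$.

We use the following tail bounds. Let $X$ be a sum of terms in $[0,\kappa]$ that are functions of independent variables, where each variable affects at most $\Delta$ terms. If $\mathrm E[X]\le\mu$, then
$$\Pr[X\ge(1+\delta)\mu]\le\exp\!\big(-\delta^2\mu/(3\kappa\Delta)\big).\tag{1}$$
This is the Chernoff argument combined with Finner's inequality [7, 8]. For independent terms we also have $\Pr[X\le(1-\delta)\mathrm E[X]]\le\exp(-\delta^2\mathrm E[X]/(2\kappa))$.

By Hoeffding's inequality [11], an average of $a$ samples in $[0,\kappa]$, independent or drawn without replacement, exceeds its mean by $t$ with probability at most $e^{-2at^2/\kappa^2}$. By McDiarmid's inequality [14], a function of at most $k$ independent variables, each changing it by at most $1$, exceeds its mean by $t$ with probability at most $e^{-2t^2/k}$.

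### 3.2. Main Results

The first theorem also covers polynomially smaller $k$. We assume that one of the two cases in the following definition holds:
$$q^*=\begin{cases}d\,f(d\Lambda/k)&\text{if }k\ge d^{1-o(1)},\\[2pt] k\big/\big\lfloor\frac1{1-\alpha}\big\rfloor&\text{if }k=d^{\alpha+o(1)}\text{ for a fixed }\alpha\in(0,1)\text{ with }\frac1{1-\alpha}\notin\mathbb Z.\end{cases}\tag{2}$$
Throughout the three theorems, $\epsilon\in(0,1)$ is fixed.

**Theorem 1.** *(a) Every light training set with at most $k$ points per row has an efficient schedule with $q\le(1+o(1))q^*$.*

*(b) If $m\ge d^2n$, almost every training set with exactly $k$ points per row is light and has no schedule with $T\le(1+\epsilon)N/d$ and $q\le(1-\epsilon)q^*$.*

For regular training sets, define
$$u=\frac{d\Lambda}{k+k'},\qquad M^*=\frac{d\,mn}{m+n}\,f(u).$$

**Theorem 2.** *Let $m/n$ be fixed and $k\ge d^{1-o(1)}$.*

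*(a) Every light $(k,k')$-regular training set has an efficient schedule with $M\le(1+o(1))M^*$.*

*(b) Almost every $(k,k')$-regular training set has no schedule with $T\le(1+\epsilon)N/d$ and $M\le(1-\epsilon)M^*$.*

The schedule in Theorem 2(a) has many short subepochs. Below the threshold $d\ln d$, these can be avoided.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $k=o(d\ln d)$.*

*(a) Every light $(k,k')$-regular training set has an efficient schedule with $q\le(1+o(1))M^*/(m+n)$, and hence with $M\le(1+o(1))M^*$.*

*(b) Almost every $(k,k')$-regular training set has no schedule with $T\le(1+\epsilon)N/d$ and $q\le(1-\epsilon)M^*/(m+n)$.*

## 4. Lower Bounds

In this section, $n$ is sufficiently large in terms of $d$ and $k$.

### 4.1. Counting Training Sets

A cheap schedule will give a weight function that has a short description, has a small total, and is large on $Z$. Few training sets admit such a function.

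**Lemma 1.** *Let $\mathcal W$ be a finite family of nonnegative functions on $[m]\times[n]$, each with sum at most $A$. Call an $N$-point set $Z$ covered if $\sum_{z\in Z}1/w(z)\le NB$ for some $w\in\mathcal W$. At most $|\mathcal W|(AB)^N/N!$ sets are covered.*

*Proof.* If $w$ covers $Z$, the inequality of arithmetic and geometric means gives $\prod_{z\in Z}w(z)\ge B^{-N}$. The sum of this product over all $N$-point sets is at most $A^N/N!$. □

We apply the lemma to two classes. There are $\binom nk^m$ training sets with $k$ points per row. For fixed $k,k'$ and $n\to\infty$, the number of $(k,k')$-regular sets is asymptotic to $e^{-(k-1)(k'-1)/2}N!/(k!^m\,k'!^n)$ by [4].

Use $N!\ge(N/e)^N$ and $k!\le ek(k/e)^k$. Then $N!$ times the first count is at least $(m(n-k))^N(ek)^{-m}$. Likewise, $N!$ times the second count is at least $(mn)^N(ek)^{-m}(ek')^{-n}$, up to a factor independent of $n$. The degrees tend to infinity with $d$, so each class has at least $((1-o(1))mn)^N/N!$ members. Consequently, almost every member is uncovered whenever
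$$|\mathcal W|^{1/N}\,\frac{AB}{mn}\le1-\epsilon^2+o(1).\tag{3}$$

### 4.2. Subepochs

Set $\bar k=N/(m+n)$, $\bar u=d\Lambda/\bar k$, and $\bar q=d\,f(\bar u)$.

**Lemma 2.** *In either class, almost every training set has no schedule with $T\le(1+\epsilon)N/d$ and at most $(1-\epsilon+o(1))\bar q$ subepochs.*

*Proof.* By adding empty subepochs, we may assume that $q$ is the largest permitted integer. Let $C_s^b$ be the set of columns on worker $b$ in subepoch $s$. Define $w(i,j)$ as the sum of $1/|C_s^b|$ over all $(s,b)$ for which row $i$ and column $j$ are both on $b$ in subepoch $s$.

Each row receives total weight at most $1$ per subepoch, so we may take $A=mq$. Moreover,
$$\sum_{z\in Z}\frac1{w(z)}\le\sum_{s,b}|Z_s^b|\,|C_s^b|\le nT,$$
so we may take $B=(1+\epsilon)n/d$. The placements determine $w$, and $q\le\bar q$, so
$$|\mathcal W|^{1/N}\le d^{(m+n)\bar q/N}=e^{\bar uf(\bar u)}=1/f(\bar u).$$
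Since $AB/(mn)=(1+\epsilon)q/d\le(1-\epsilon^2+o(1))f(\bar u)$, condition (3) holds. □

*Proof of Theorem 1(b).* A column's degree is binomial with mean $N/n$. It exceeds $N/d^5$ with probability at most $(ed^5/n)^{N/d^5}$, so almost every set is light. In the first case of (2), we have $\bar k\sim k$ and $\bar q\sim q^*$, and Lemma 2 applies.

In the second case, put $\ell=\lfloor1/(1-\alpha)\rfloor$ and $q=\lfloor(1-\epsilon)k/\ell\rfloor$. Fix the placements of the columns, for which there are at most $d^{nk}$ choices. Call $C_s^b$ *narrow* if $|C_s^b|\le\Lambda n/d$. Call a point $(i,j)$ *crowded* if some narrow set contains $j$ and at least $\ell$ other columns of row $i$. In a random row, the expected fraction of crowded points is at most
$$k\,(k\Lambda/d)^\ell=d^{\,1-(\ell+1)(1-\alpha)+o(1)}=o(1).$$
The rows are independent. By Hoeffding's inequality, more than $\epsilon N/2$ points are crowded with probability at most $e^{-\epsilon^2m/8}$. Since $nk\Lambda=o(m)$, almost every $Z$ has at most $\epsilon N/2$ crowded points under every choice of placements.

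Each subepoch has fewer than $d/\Lambda$ sets that are not narrow, and their workers process at most $Td/\Lambda=o(N)$ points in all. On a narrow set, a row processes at most $\ell$ uncrowded points per subepoch. Hence $N\le\ell qm+\epsilon N/2+o(N)$, which contradicts $\ell q\le(1-\epsilon)k$. □

The identity $k+k'=N(m+n)/(mn)$ gives
$$M^*=N\omega(u)/\Lambda.\tag{4}$$

*Proof of Theorem 3(b).* Here $\bar u=\Theta(u)$ and $u\to\infty$. Thus $\bar q=\bar k\,\omega(\bar u)/\Lambda\sim M^*/(m+n)$ by (4), and Lemma 2 applies. □

### 4.3. Traffic

In an asynchronous schedule, a row and a column may stay together while the number of lines on their worker varies widely. We weight the pair by the reciprocal of the smallest such number. The next lemma shows that the total weight is still at most one per arrival.

**Lemma 3.** *Let $U_0=\emptyset,U_1,\dots,U_Q$ be sets of lines. For a row $i$ and a column $j$, let $w(i,j)=\max\{1/|U_\tau|:i,j\in U_\tau\}$, or $0$ if no set contains both. Then*
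$$\sum_{i,j}w(i,j)\le\sum_{\tau=1}^Q|U_\tau\setminus U_{\tau-1}|.$$

*Proof.* Insert intermediate sets so that lines arrive and leave one at a time. This preserves the right side and cannot decrease the left. Let $\Sigma$ be the left side computed from the sets seen so far. If the current set has $r$ rows and $c$ columns, put $y=r+c$ and
$$\Psi(r,c)=\frac12\Big(y-\frac{rc}y\Big)\ge0,$$
where fractions with $y=0$ are read as $0$. Direct calculation gives
$$\Psi(r+1,c)-\Psi(r,c)=\frac12\Big(1-\frac{c^2}{y(y+1)}\Big).$$

Suppose that a row arrives, changing $(r,c)$ to $(r+1,c)$. Then $\Sigma$ grows by at most $\theta=c/(y+1)$. Hence $\Sigma+\Psi$ grows by at most $\theta+(1-\theta^2)/2\le1$.

Suppose that a row leaves, changing $(r+1,c)$ to $(r,c)$. Each remaining pair already had weight at least $1/(y+1)$, so $\Sigma$ grows by at most $rc/(y(y+1))$. Since $2rc+c^2\le y(y+1)$, the sum $\Sigma+\Psi$ does not grow.

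The same bounds hold for columns by symmetry. Thus $\Sigma\le\Sigma+\Psi$ is at most the number of arrivals. □

We can split the subepochs of any schedule into $T$ unit *steps*, in each of which a worker processes at most one point, without increasing $M$. This already gives a bound for every training set.

**Corollary 1.** *Every schedule satisfies $(M+m+n)(m+n)\,T\ge N^2$.*

*Proof.* Apply Lemma 3 to the sets held by each worker in successive steps, and add the resulting functions. Then $\sum w\le M+m+n$ and $\sum_{z\in Z}1/w(z)\le(m+n)T$. The Cauchy–Schwarz inequality finishes the proof. □

For a fully observed matrix of fixed aspect ratio, every efficient schedule therefore has $M\ge(1-o(1))\,dmn/(m+n)$. Theorem 2(a) matches this bound when $m,n\ge d^5$.

*Proof of Theorem 2(b).* Put $h=m+n$, $M_1=\lfloor(1-\epsilon)M^*\rfloor$, and $T_1=(1+\epsilon)N/d$. Since $f(u)\ge1/(1+u)=d^{-o(1)}$, we have $h=o(M_1)$. After adding idle steps, divide the steps into $Q=\lceil\Lambda M_1/h\rceil$ windows of length $\lceil T_1/Q\rceil$. Attribute each move to the window of the step that follows it.

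Let $U_\tau^b$ contain the lines that are on worker $b$ at the start of window $\tau$ or move to $b$ during it. With $U_0^b=\emptyset$,
$$\sum_{\tau,b}|U_\tau^b\setminus U_{\tau-1}^b|\le h+M_1,\qquad\sum_{\tau,b}|U_\tau^b|\le Qh+M_1.$$
Let $w$ be the sum over workers of the functions from Lemma 3. A point processed by $b$ in window $\tau$ has $1/w\le|U_\tau^b|$. In Lemma 1 we may therefore take
$$A=h+M_1,\qquad B=\frac{\lceil T_1/Q\rceil(Qh+M_1)}N=(1+\epsilon+o(1))\frac hd.$$
Thus $AB/(mn)\le(1-\epsilon^2+o(1))f(u)$.

The function $w$ is determined by the initial placement, the number of moves of each line in each window, and the destinations of these moves. Hence
$$|\mathcal W|\le d^h\binom{hQ+M_1}{M_1}d^{M_1}\le d^h\big(e(\Lambda+2)d\big)^{M_1}\le d^{M^*}.$$
By (4), $|\mathcal W|^{1/N}\le e^{\omega(u)}=1/f(u)$, and (3) follows. □

## 5. The Construction

### 5.1. Plans

Call the lines on one side of the matrix *hosts* and those on the other side *guests*. A *layout* is a placement of the hosts on the workers.

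**Definition 2.** A *plan* consists of $P$ layouts and a family of disjoint *visits*. A visit is a set of points of one guest, assigned to a layout $s$ and a worker $b$ such that $s$ puts the hosts of all these points on $b$. The *load* of $(s,b)$ is the number of points in its visits. Points in no visit are *left over*.

All of our upper bounds rest on the following result.

**Theorem 4.** *In either case of (2), there is an integer $V=(1+o(1))q^*$ with the following property. Suppose that $|Z|\le N_0$, every guest has at most $k$ points, and every line has at most $N_0/d^4$ points. For every integer $P$ with $V/\Lambda^2\le P\le V$, there is a plan with $P$ layouts in which*

1. *each guest makes at most $V$ visits, and at most $\lceil V/P\rceil$ in each layout;*
2. *each load is at most $(1+o(1))N_0/(Pd)$;*
3. *at most $N_0/d^2$ points are left over.*

### 5.2. A Simple Case

We first explain the idea informally for $d=2R$. Hash the hosts into $R$ cells and give each cell two workers. In each layout, every host picks one of its cell's two workers at random.

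A guest has about $\ell=k/R$ hosts in a typical cell, and they are all together with probability $2^{1-\ell}$. If $\ell\le(1-\epsilon)\log_2d$, this happens in many of the first $R$ layouts. The guest can then match its cells to distinct layouts and finish in about $d/2$ subepochs. This works up to $k\approx\frac12d\log_2d$, which is exactly where $f(d\Lambda/k)=\frac12$.

In general we need $d/R$ workers per cell, and rounding this ratio would lose a constant factor. We therefore let the spare workers serve a second, independent system of cells. The hosts that they take look like a random sample of each first-system cell, and the sampling rate makes all workers equally useful.

### 5.3. The General Case

We now prove Theorem 4. Fix $\epsilon\in(0,1/4]$. It suffices to obtain $q^*\le V\le(1+4\epsilon)q^*$ for all large $d$, since we can then let $\epsilon$ tend to $0$ slowly.

If $(1+3\epsilon)q^*\ge d$, take $V=d$. Place each host on a uniformly random worker, the same in all layouts. Each guest draws a uniform offset $\sigma$ modulo $P$ and visits worker $b$ in layout $b+\sigma\bmod P$. Every expected load is at most $N_0/(Pd)$, and (1) with $\kappa=1$ gives property 2. Nothing is left over. From now on, assume $(1+3\epsilon)q^*<d$.

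**Parameters.** We choose a number of cells $R$ and a chunk size $\ell$ such that, for some fixed $\gamma>0$,
$$d^\gamma\le R\le d,\qquad1\le\ell\le\Lambda^2,\qquad k\le R\Lambda^2,\qquad d\,(R/d)^\ell\ge d^\gamma.\tag{5}$$
With $Y\sim\mathrm{Bin}(k,1/R)$, we then set
$$\nu=\max\{1,\mathrm E\lceil Y/\ell\rceil\},\qquad V=\lceil(1+7\delta)\nu R\rceil.$$

In the first case of (2), put $\ell_0=k/q^*=\Lambda/\ln(d/q^*)$. Since $1+3\epsilon<d/q^*\le d^{o(1)}$, we have $\ell_0=O(\Lambda)$ and $\ell_0\to\infty$. Take $R=\lceil(1+3\epsilon)q^*\rceil$ and $\ell=\lfloor(1-\epsilon)\ell_0\rfloor$. Because $(q^*/d)^{\ell_0}=1/d$, condition (5) holds with $\gamma=\epsilon$. Also $\ell\ge(1+\epsilon)\mathrm E[Y]$, so $\Pr[Y>\ell]=o(1)$ by Chebyshev's inequality. Therefore
$$\mathrm E\lceil Y/\ell\rceil\le1+\ell^{-1}\sqrt{\mathrm E[Y^2]\Pr[Y>\ell]}=1+o(1),$$
and $V\sim R$.

In the second case, take $R=\lceil k/\Lambda\rceil$ and $\ell=\lfloor1/(1-\alpha)\rfloor$. Then $\ell(1-\alpha)<1$ gives (5), and $k/\ell\le\nu R\le R+k/\ell$. In both cases $V$ lies in the required range, and $k,V\le d\Lambda^{O(1)}$.

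**Layouts.** Write $d=gR+a$ with $0\le a<R$. If $a<d/\Lambda$, leave these $a$ workers idle and reset $a$ to $0$. Put
$$d'=gR+a\sim d,\qquad x=R/d',\qquad\lambda_1=g,\qquad\lambda_2=a/R.$$
There are two systems of $R$ cells. Each host $j$ independently draws a uniform cell $c_1(j)$ of system 1 and a uniform cell $c_2(j)$ of system 2. Each cell of system 1 is served by $g$ workers of its own. For each layout $s$, we independently draw a uniform $a$-element set $I_s$ of system-2 cells, and let each of them be served by one of the remaining $a$ workers.

In layout $s$, a host $j$ with $c_2(j)\in I_s$ goes to the worker serving $c_2(j)$ with probability $x$. In all other cases it goes to a uniformly random worker serving $c_1(j)$. These choices are independent across hosts and layouts. They have the following property.

> **(∗)** Given $I_s$ and $c_t(j)=c$, host $j$ goes to any specified worker serving cell $c$ of system $t$ with probability exactly $x$.

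For $t=2$ this is the definition. For $t=1$ the probability is $(1-xa/R)/g=x$.

**Chunks.** Each guest independently selects system $t$ with probability $\lambda_tR/d'$. It groups its points by the system-$t$ cells of their hosts. It then cuts each group, in index order, into as few *chunks* of size at most $\ell$ as possible.

A chunk $J$ in cell $c$ *fits* layout $s$ if all its hosts are on one worker that serves $c$ in system $t$. Define
$$y_{Js}=\frac{\mathbf 1[J\text{ fits }s]}{P\lambda_tx^{|J|}}.$$
Any system that can be selected has $\lambda_t\ge d/(R\Lambda)$. Also $P\ge R/\Lambda^2$ and $R/d\le x\le1$. So (5) gives $y_{Js}\le\kappa:=\Lambda^3d^{-\gamma}$.

Call the guest *good* if

- (i) it has at most $(1+\delta)\nu R$ chunks;
- (ii) $\sum_sy_{Js}\ge1-2\delta$ for each of its chunks $J$;
- (iii) $\sum_Jy_{Js}\le(1+4\delta)\nu R/P$ for each layout $s$.

**Lemma 4.** *Each guest is good with probability at least $1-d^{-3}$.*

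*Proof.* Condition on the selected system $t$. Every failure probability below is smaller than any fixed power of $1/d$, so we can take union bounds over cells, chunks, and layouts.

For (i), the expected number of chunks is at most $\nu R$, and changing one host's cell changes the number by at most $1$. McDiarmid's inequality bounds the failure probability by $e^{-2R/\Lambda^4}$. A given cell contains more than $\Lambda^3$ of the guest's points with probability at most $(e/\Lambda)^{\Lambda^3}$. We exclude this event too.

For (ii), condition on both cells of every host, which makes the layouts independent. If $t=2$, a chunk $J$ fits with probability exactly $\lambda_2x^{|J|}$. If $t=1$, the probability is
$$g^{1-|J|}\,\mathrm E\prod_j\big(1-x\,\mathbf 1[c_2(j)\in I_s]\big),\tag{6}$$
where $j$ ranges over the hosts of $J$. Reveal one at a time whether the distinct cells $c_2(j)$ lie in $I_s$. Each does so with conditional probability at most $\rho=\min\{1,a/(R-\ell)\}$. By convexity, a cell shared by $v$ of the hosts contributes a factor with conditional mean at least
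$$1-\rho+\rho(1-x)^v\ge(1-\rho x)^v.$$
Now $1-\rho x\ge gx-\ell/(R-\ell)$ and $gx\ge1/2$. So (6) is at least
$$gx^{|J|}\Big(1-\frac{2\ell^2}{R-\ell}\Big)\ge(1-\delta)\lambda_1x^{|J|}.$$
In both systems, $\sum_sy_{Js}$ thus has mean at least $1-\delta$. It falls below $1-2\delta$ with probability at most $e^{-\delta^2/(4\kappa)}$.

For (iii), condition only on the system-$t$ cells of the hosts, and let $n_c\le\Lambda^3$ be the number of chunks in cell $c$. Given also $I_s$, the variables $y_{Js}$ are independent, because the chunks have disjoint hosts. By (∗), their sum has mean
$$\frac1P\sum_cn_c\quad(t=1),\qquad\frac R{Pa}\sum_{c\in I_s}n_c\quad(t=2).$$
By (i), the first expression is at most $\mu:=(1+2\delta)\nu R/P$. By Hoeffding's inequality, so is the second, except with probability $e^{-2a\delta^2/\Lambda^6}$, where $a\ge d/\Lambda$. Since $P\le V$, we have $\mu\ge1/2$. By (1), the sum exceeds $(1+\delta)\mu\le(1+4\delta)\nu R/P$ with probability at most $e^{-\delta^2/(6\kappa)}$. □

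**Visits.** The points of guests that are not good are left over. Lemma 4 and Markov's inequality give property 3 with probability at least $1-1/d$.

For a good guest, the numbers $y_{Js}/\sum_{s'}y_{Js'}$ form a fractional assignment of chunks to layouts. Each layout receives at most
$$\frac{1+4\delta}{1-2\delta}\cdot\frac{\nu R}P\le\frac VP.$$
The bipartite assignment polytope with integer capacities $\lceil V/P\rceil$ has integral vertices. So the guest can use private randomness to draw an integral assignment that has these marginals and respects the capacities. Each chunk becomes a visit in its assigned layout, which it fits. This gives property 1.

**Loads.** Condition on all the sets $I_s$. Fix a layout $s$ and a worker $b$ that serves cell $c$ of system $t$ in that layout. A point can contribute to this load only if its guest selects $t$ and its host has cell $c$. These events have probabilities $\lambda_tR/d'$ and $1/R$.

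Given the system-$t$ cells of all hosts, (∗) shows that the hosts of the point's chunk $J$ all go to $b$ with probability $x^{|J|}$. The chunk is then assigned to $s$ with probability at most $y_{Js}/(1-2\delta)$. The factors $x^{|J|}$ cancel, so the point contributes with probability at most
$$\frac{\lambda_tR}{d'}\cdot\frac1R\cdot\frac1{(1-2\delta)P\lambda_t}=\frac{1+o(1)}{Pd}.$$

A guest contributes at most $k$ to the load, and its contribution depends only on its own randomness and that of its hosts. Apply (1) with terms bounded by $k$, with $\Delta=N_0/d^4$, and with $\mu=N_0/((1-2\delta)Pd')$. The exponent has absolute value at least $\delta^2d^3/(3Pk)\ge d/\Lambda^{O(1)}$. A union bound gives property 2 with probability $1-o(1)$, and Theorem 4 follows. □

## 6. From Plans to Schedules

Each schedule below ends with one subepoch in which a single worker processes all remaining points. There are $O(N/d^2)$ of them, so this adds $o(N/d)$ time and at most $m+n$ moves.

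### 6.1. Few Subepochs

*Proof of Theorem 1(a).* Apply Theorem 4 with the rows as guests, $N_0=N$, and $P=V$. In subepoch $s$, place the columns according to layout $s$. Each row has at most one visit in that layout and goes to the corresponding worker. The total time is $(1+o(1))N/d$, and there are $V+1$ subepochs. □

### 6.2. Low Traffic

As in the example of Sec. 2, every line now acts as a host most of the time and occasionally travels as a guest.

*Proof of Theorem 2(a).* Write $m:n=p_1:p_2$ with fixed positive integers, and let $G=p_1+p_2$. Give every line an independent uniform label in $\mathbb Z_G$. The row of a point is its host if the column's label minus the row's label lies in $\{1,\dots,p_1\}$. Otherwise the column is its host. Group the points into $2G$ *parts* according to the side and label of the host. Each line is a host in exactly one part.

A row-hosted part has expected size $p_1N/G^2$, and we give it $d_1=\lfloor p_1d/G^2\rfloor$ workers. Each column is a guest in $p_1$ such parts, with $\mathrm{Bin}(k',1/G)$ points in each. If this number exceeds $(1+\delta)k'/G$, we set those points aside. Column-hosted parts are treated in the same way, with $p_2$ and $k$. By (1) and Markov's inequality, we can fix labels for which at most $N/d^2$ points are set aside and each part has at most $1+\delta$ times its expected size.

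Apply Theorem 4 to every part, with this size bound as $N_0$. Since $k'/(k+k')=p_1/G$, the argument of $f$ for a row-hosted part is
$$\frac{d_1\ln d_1}{(1+\delta)k'/G}\sim\frac{d\Lambda}{k+k'}=u,$$
and the same holds for a column-hosted part. The two values of $V$ are thus $V_t\sim p_t\,d\,f(u)/G^2$, and $P=\lceil d\,f(u)/\Lambda\rceil$ is admissible for all parts. All loads are at most $(1+o(1))N/(Pd)$, and the number of visits is at most
$$np_1V_1+mp_2V_2\sim d\,f(u)\,\frac{nm^2+mn^2}{(m+n)^2}=M^*.$$

It remains to execute the visits. Together, the $s$th layouts of the parts give every line a *home*. Assign the lines independently and uniformly to $d^2$ batches, and set aside the points whose two lines share a batch. Let $\Delta=N/d^5$. By Markov's inequality and (1), we can fix the batches so that at most $2N/d^2$ points are set aside and each batch contributes at most
$$L=(1+o(1))\frac N{Pd^3}$$
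to each load. Here the contributions of the guests are independent and at most $\Delta$, and $L/\Delta\ge d$.

Run one phase for each layout and each batch, taking the layouts in order. In a phase, lines outside the batch stay at home. Lines in the batch make their visits for this layout and then return home. All hosts that these visits need are at home, because same-batch points were set aside.

Within a phase we use unit steps and the greedy rule for open shops [2]: start a visit whenever both its guest and its worker are free. Consider the visit that finishes last. Until it finishes, its guest or its worker is busy at every step. The phase therefore lasts at most $L+\Delta\sim L$ steps, and all $Pd^2$ phases take time $(1+o(1))N/d$.

Each visit costs at most one move. Returning home and changing homes cost at most two moves per line and layout. The traffic is at most $(1+o(1))M^*+(2P+1)(m+n)=(1+o(1))M^*$. □

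### 6.3. Both Costs at Once

*Proof of Theorem 3(a).* Now $u\to\infty$, so $\omega(\Theta(u))\sim\omega(u)$. With $\Theta(d)$ workers and guest degrees at most $k_1=\Theta(k)$, Theorem 4 therefore gives
$$V\sim k_1\,\omega(u)/\Lambda.\tag{7}$$

Fix an integer $G\ge2$ and give each line an independent uniform label in $[G]$. Each point whose lines have different labels independently takes its row as guest with probability $m/(m+n)$, and its column otherwise. Phase $v\in[G]$ handles the points whose host has label $v$. It has a row-hosted part and a column-hosted part, and these use disjoint sets of lines. We run the two parts side by side, dividing the workers in proportion to their expected sizes.

In either part, a guest has $\bar k/G$ points in expectation. A last phase handles the points whose lines have equal labels. There the rows are the guests, with $k/G$ points in expectation. As in Sec. 6.2, we can fix the random choices so that, after setting aside $O(N/d^2)$ points, all guest degrees and part sizes are at most $1+\delta$ times their expectations.

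Execute each part as in Sec. 6.1. By (7), the two parts of a phase have asymptotically equal numbers of layouts, and hence asymptotically equal load bounds. The schedule is thus efficient, and
$$q\le(1+o(1))\Big(\bar k+\frac kG\Big)\frac{\omega(u)}\Lambda.$$
Letting $G$ tend to infinity slowly and using (4) gives $q\le(1+o(1))M^*/(m+n)$. Each subepoch moves at most $m+n$ lines. □

## 7. Conclusions

For light matrices with at most $k$ entries per row, the $d$ subepochs of DSGD are asymptotically optimal in the worst case exactly when $k\gg d\ln d$. For $k\ge d^{1-o(1)}$, the function $f$ gives the possible saving. For regular matrices of fixed aspect ratio, it also gives the saving in communication, where separating row storage from column storage yields a further factor $\max(m,n)/(m+n)$.

These results concern the cost of one epoch, and do not compare the number of epochs that different orders need. They are asymptotic, and we have not optimized the error terms or the lightness condition. The schedule of Theorem 1 moves the rows, so on a very tall matrix it may save barriers at the expense of traffic. The lower bounds do not cover algorithms that recompute updates or use stale copies.

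Some cases remain open. For regular square matrices with $k=\Theta(d\ln d)$, our bounds place the worst-case number of subepochs asymptotically between $d\,f(2d\Lambda/k)$ and $d\,f(d\Lambda/k)$. We also leave open the exponents $\alpha$ excluded in (2), and the leading constants for square matrices with $k=d^\alpha$. The small dense subgraphs of Janzer, Sudakov, and Tomon [13] may be useful for the last problem.
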